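# Unknown Drift, Random Guesses: One Controller for Every Exponentially Controllable Lipschitz System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized controller for nonlinear systems whose drift and input function are both unknown, with no rank condition. It measures the state, applies piecewise constant inputs, and depends only on the state and input dimensions. Suppose the dynamics are Lipschitz, and the target is an equilibrium that is exponentially controllable with inputs proportional to the initial error. If these hypotheses are global and inputs are unconstrained, the state almost surely converges exponentially. Under an input constraint, it does so with probability tending to one as the initial error tends to zero. An output feedback variant achieves almost sure convergence for every globally Lipschitz plant that some globally Lipschitz dynamic feedback makes globally exponentially stable. We then determine when randomness is needed. For a constant nonzero input matrix, a deterministic controller can exponentially stabilize all such systems from state measurements if and only if at most one direction is unactuated. With three or more unactuated directions, a polylogarithmic weakening of the controllability hypothesis defeats every controller, randomized or not.

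**Keywords:** Nonlinear control, unknown drift, underactuated systems, universal stabilization.

## 1 Introduction

A linear system that can be stabilized at all can be stabilized without knowing its model [2, 3]. For nonlinear systems, controllers that dispense with a model usually rely on structure instead. Padmanabhan and Ornik [1] propose discarding the drift and computing piecewise constant inputs from the input function at a single state. Their analysis requires every direction of the state space to be actuated. Of their three simulations with one or two unactuated directions, two converge and one does not. This raises a basic question: can the drift be ignored whenever a controller that knows it would succeed?

In this paper, we answer the question for exponential convergence of Lipschitz systems to an equilibrium. For randomized controllers the answer is yes, and the input function can be ignored as well. For deterministic controllers and a constant nonzero input matrix, the answer is yes with at most one unactuated direction and no with two or more.

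### 1.1 Related Work

The driftless method of [1] is extended to finite horizons and partial loss of control authority in [4]. Myopic control [5] estimates local velocities by probing and then acts greedily. Meng *et al.* [6] obtain reachability guarantees in this way when the drift lies in the range of the input function. Other designs assume feedback linearizability [7] or parametric uncertainty [8]. When the model is known, no structure is needed, since asymptotic controllability implies sampled feedback stabilizability [9].

The closest earlier work is on universal stabilization. Mårtensson [2] and Miller and Davison [3] stabilize unknown linear plants by searching a dense set of regulators. Ilchmann [10] extends this search to a class of nonlinear plants. Pomet [11] and Stefanovic and Safonov [12] switch within a prescribed family that is assumed to contain a suitable feedback. An arbitrary Lipschitz drift, however, can behave in unrelated ways on each of infinitely many spatial scales, so that a feedback found at one scale says nothing about the next. To our knowledge, no earlier controller covers this class. Known limitations of learning controllers, such as [13, 14], concern discrete time. Ours hold with exact, continuous measurements and unbounded inputs.

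We borrow several ideas. Redrawing a controller at random after a failure goes back to Ashby's homeostat [15], and rescaling a finite quantizer to Brockett and Liberzon [16]. Lemma 2 is a version of a known extinction argument for rumor processes [17]. Lemma 3 uses input-output-to-state stability [18].

### 1.2 Contributions

Our controller keeps a separate random guess for each dyadic distance from the target, and replaces a guess when it fails. A guess is rarely correct. However, the probability of being correct has the same positive lower bound at every scale, so some scales are handled correctly from the outset. These scales confine the state while the others are learned.

Theorem 1 uses this mechanism to stabilize every exponentially controllable Lipschitz system. The result is local under an input constraint, and global under global hypotheses without one. Theorem 2 removes the randomness when the input matrix is constant and at most one direction is unactuated. Theorem 3 extends Mårtensson's theorem, with almost sure convergence, to globally Lipschitz plants of unknown order that are globally exponentially stabilizable by Lipschitz dynamic output feedback. Theorems 4–6 show that these results cannot be strengthened in several natural ways.

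Section 2 states the problem, Section 3 gives the controllers, and Section 4 analyzes them. Section 5 constructs the counterexamples, and Section 6 discusses limitations.

## 2 Problem Formulation

We consider systems

$$\dot x=F(x,u),\qquad x(0)=x_0\in\mathbb R^N,\quad u\in\mathbb R^m, \tag{1}$$

with $F$ locally Lipschitz. These include the control-affine systems of [1]. The target is the origin, and $|\cdot|$ is the Euclidean norm. We treat two settings together. In the *constrained setting*, inputs must satisfy $\|u\|_\infty\le1$, and $r_0\in(0,1]$. In the *global setting*, inputs are unconstrained and $r_0=\infty$.

**Assumption 1.** $F(0,0)=0$, and for some $L>0$,
$$|F(x,u)-F(x',u')|\le L(|x-x'|+|u-u'|)$$
whenever all four arguments have norm at most $r_0$.

**Assumption 2 (Exponential Controllability).** There are $K\ge1$ and $\lambda>0$ such that, whenever $K|x_0|\le r_0$, some measurable input gives
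$$\max\{|x(t)|,|u(t)|\}\le Ke^{-\lambda t}|x_0|\quad\text{for all }t\ge0.$$

A *deterministic controller* is any causal rule that produces the input from the measurements. We require only that it yield a unique maximal closed-loop solution with every globally Lipschitz plant. If that solution ceases to exist, we set $|x(t)|=\infty$ from then on. A *randomized controller* draws a deterministic one at random, and the solution must depend measurably on the draw. The plant and $x_0$ are fixed before the draw.

**Problem 1.** Design one controller with the following property. For every plant satisfying Assumptions 1 and 2 there is $\lambda_*>0$, and for every $\varepsilon>0$ there is $\varrho\ge1$, such that

$$\mathbb P\big(\max\{|x(t)|,|u(t)|\}\le\varrho e^{-\lambda_*t}|x_0|\text{ for all }t\ge0\big)\ge1-\varepsilon \tag{2}$$

whenever $\varrho|x_0|\le r_0$.

The controller is not given $F$, $L$, $K$, $\lambda$ or the value of $r_0$. For a deterministic controller, (2) is the usual exponential estimate. Assumption 2 is necessary for (2), even if the controller knows $F$.

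To study the role of actuation, we also consider

$$\dot x=f(x)+g_0u,\qquad g_0\ne0\text{ constant}. \tag{3}$$

We call $k=N-\operatorname{rank}g_0$ the number of *unactuated directions*. The rank assumption of [1] is $k=0$.

## 3 Method

For an integer $j\ge1$, let $\Gamma_j$ be the set of vectors, of the appropriate dimension, with coordinates in $j^{-1}\mathbb Z$ and norm at most $j$. A *program of size $j$* is a table that assigns an input value in $\Gamma_j$ to every sequence of at most $j^2$ measurement values in $\Gamma_j$. There are finitely many programs of each size.

A *run at scale $r$* lasts for time $j$ and consists of $j^2$ steps of length $1/j$. At the start of each step, the measurement is divided by $r$ and rounded to a nearest point of $\Gamma_j$, with ties broken in a fixed way. During the step, the input is $r$ times the table entry for the samples collected so far in this run. In the constrained setting, the input is clipped to $[-1,1]^m$.

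To draw a random program, choose size $j$ with probability $2^{-j}$, and then choose uniformly among the programs of that size. For every $n\in\mathbb Z$, called a *level*, draw an infinite list of programs, with all draws independent. The *current program* of a level is the first entry of its list that has not been discarded. Entries need only be drawn when first used.

**Controller A (state feedback).** Repeat the following steps.

1. If $x=0$, apply zero input from now on. Otherwise, find the level $n$ with $2^{n-1}<|x|\le2^n$.
2. Run the current program of level $n$ at scale $2^n$.
3. If the run ends with $|x|\le2^{n-1}$, call it a success. Otherwise, call it a failure and discard that entry.

**Controller B (deterministic state feedback).** Proceed as in Controller A, but let all levels share one fixed list that enumerates all programs.

Our third controller measures only an output $y=H(x)$. It cannot read the level from the state, so it keeps the level as an internal variable, initially $n=0$.

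**Controller C (output feedback).** In epoch $i=1,2,\dots$, let $r=2^n$, and let $j$ be the size of the current program of level $n$. Run that program $i+1$ times in succession at scale $r$. The epoch fails, and ends at once, if either

- $|y|\ge jr$ at some time in the first run, or
- $\max\{|y|,|u|\}\ge r/2$ at some time in a later run.

After a failure, discard the entry and replace $n$ by $n+j$. After an epoch without failure, replace $n$ by $n-1$.

## 4 Convergence and Boundedness Properties

In the constrained setting, we compose $F$ with the projections of $x$ and $u$ onto the balls of radius $r_0$. For (3), we project only $x$. We then analyze the resulting globally Lipschitz plant without clipping. Its trajectory is the true one whenever $|x|,|u|\le r_0$ throughout, which our estimates will guarantee.

The rescaled field $F(rx,ru)/r$ has the same constants $L,K,\lambda$. By Grönwall's inequality, a run of size $j$ at scale $r$ that starts with $|x|\le r$ satisfies

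$$\max\{|x|,|u|\}\le(1+j)e^{Lj}r\le2^{cj}r,\qquad c=\lceil1+2L\rceil. \tag{4}$$

A program is *good at scale $r$* if its run takes every state with $|x|\le r$ to a state with $|x|\le r/2$. The letter $C$ denotes constants that may change between occurrences. We begin with two lemmas.

**Lemma 1.** Under Assumptions 1 and 2, there is a size $j_*$, depending only on $N,m,L,K,\lambda$, such that for every $r\le r_0/(2K)$ some program of size $j_*$ is good at scale $r$.

*Proof.* Rescale to $r=1$, and fix an integer $T$ with $2Ke^{-\lambda T}\le1/4$. Let $q$ be an integer and $j$ a large multiple of $qT$. A state in the unit ball is rounded to a point $\hat x$ within distance $\sqrt N/j$, so $|\hat x|\le2$. Let $(x^*,u^*)$ be a trajectory from $\hat x$ given by Assumption 2. Then $|x^*|,|u^*|\le2K$, $|\dot x^*|\le4KL$ and $|x^*(T)|\le1/4$.

Round the values of $u^*$ to $q^{-1}\mathbb Z^m$. At most $Q=Q(q,K,m)$ values occur, and they lie in $\Gamma_j$ for large $j$. Divide $[0,T]$ into intervals of length $1/q$. On each interval, apply these values one after another, each for its original total time up to an error $1/j$, switching only at multiples of $1/j$. Call the resulting input $\tilde u$.

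Since $x^*$ moves by at most $C/q$ on an interval, the integral of $F(x^*,\tilde u)-F(x^*,u^*)$ over that interval has norm at most $C(q^{-2}+Q/j)$. Hence
$$\sup_{t\le T}\Big|\int_0^t\big(F(x^*,\tilde u)-F(x^*,u^*)\big)\,d\tau\Big|\le C\Big(\frac1q+\frac{qQ}j\Big).$$
By Grönwall's inequality, the true trajectory under $\tilde u$ stays within $C(1/q+qQ/j)$ of $x^*$. Choose $q$, and then $j$, to make this at most $1/4$.

We have built a block of duration $T$ that uses only its first sample and maps the unit ball into the ball of radius $1/2$. The required program repeats this block $j/T$ times. ∎

Now fix integers $c,j_*\ge1$. At each level, *mark* one program of size $j_*$, independently of the draws. Let $W_n$ be the total size of the entries that precede the first marked entry in list $n$. Call a level $b$ a *barrier* if
$$n+cW_n\le b\quad\text{for every }n\le b.$$
Let $n+\Lambda_n$ be the lowest barrier at or above $n$, and put
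$$U_n=\sum_{i<n}W_i\,\mathbf 1\{i+cW_i\ge n\}.$$

**Lemma 2.** The $W_n$ are independent and identically distributed, and their law does not depend on which programs are marked. Both $W_n$ and $\Lambda_n$ have a finite exponential moment, and $\mathbb EU_n<\infty$. Almost surely, the barriers have a positive density in both $\mathbb N$ and $-\mathbb N$.

*Proof.* All programs of size $j_*$ have the same probability $p_*>0$, which gives the first claim. Let $a(\gamma)$ be the expectation of $e^{\gamma\cdot\text{size}}\mathbf 1\{\text{unmarked}\}$ for one draw. As $\gamma\downarrow0$, it tends to $1-p_*$. Thus $\mathbb Ee^{\gamma W_0}=p_*\sum_{l\ge0}a(\gamma)^l$ is finite for small $\gamma$. Also $\mathbb EU_n\le c\,\mathbb EW_0^2<\infty$.

Define
$$D_b=\sup_{n\le b}(n+cW_n)-b\ge0,$$
so that $b$ is a barrier exactly when $D_b=0$. A union bound shows that $D_b$ has an exponential tail. Since $\mathbb P(W_0=0)=p_*$ and $\mathbb EW_0<\infty$,
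$$\mathbb P(D_b=0)=\prod_{i\ge0}\mathbb P(cW_0\le i)>0.$$
The density claim follows from Birkhoff's ergodic theorem.

Finally, set $b_0=n$ and $b_{l+1}=b_l+D_{b_l}$. Every $i\le b_l$ satisfies $i+cW_i\le b_{l+1}$. Only the fresh variables with $b_l<i\le b_{l+1}$ can therefore make $D_{b_{l+1}}$ positive. Conditionally on $(W_i)_{i\le b_l}$, it follows that $D_{b_{l+1}}$ is stochastically dominated by $D_0$.

Choose $\gamma>0$ with $\sigma=\mathbb E[e^{\gamma D_0}\mathbf 1\{D_0>0\}]<1$. Almost surely some $D_{b_l}$ vanishes, and summing over the first such $l$ gives $\mathbb Ee^{\gamma\Lambda_n}\le\sum_{l\ge0}\sigma^l<\infty$. ∎

We can now prove the main result.

**Theorem 1 (Boundedness and Exponential Convergence).** Let Assumptions 1 and 2 hold, in either setting, and apply Controller A. There are constants $\lambda_*,\beta,C>0$, and for each $x_0$ an almost surely finite random variable $R$, with the following properties.

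(i) On the event $R|x_0|\le r_0$,
$$\max\{|x(t)|,|u(t)|\}\le Re^{-\lambda_*t}|x_0|\quad\text{for all }t\ge0.$$

(ii) If $\varrho\ge1$ and $\varrho|x_0|\le r_0$, then $\mathbb P(\sup_t|x(t)|>\varrho|x_0|)\le C\varrho^{-\beta}$.

The constants and the law of $R$ depend only on $N,m,L,K,\lambda$. In particular, Controller A solves Problem 1. In the global setting, (i) holds almost surely for every $x_0$.

*Proof.* Take $j_*$ from Lemma 1 and $c$ from (4). Mark a good program at every level with $2^n\le r_0/(2K)$, and any program of size $j_*$ at the other levels. We may assume $x_0\ne0$. Let $n_0$ be its level, and put
$$b^+=n_0+\Lambda_{n_0},\qquad R_0=4K\,2^{\Lambda_{n_0}+cj_*}.$$
We work on the event $R_0|x_0|\le r_0$, where

$$2^{b^++cj_*}\le\frac{R_0|x_0|}{2K}\le\frac{r_0}{2K}. \tag{5}$$

*Part 1: Barriers confine the state.* By (5), the marked program of every level $n\le b^+$ is good, so it is never discarded. The failed runs at that level therefore have total size at most $W_n$. By (4), each ends at a level at most $n+cW_n$. Successful runs lower the level.

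Consequently, once a run starts at or below a barrier $b\le b^+$, all later runs do too. Applying (4) to both unmarked and marked programs gives, from that time on,

$$\max\{|x|,|u|\}\le2^{b+cj_*}. \tag{6}$$

With $b=b^+$, this holds from time zero. By (5), the state and input stay within the balls of radius $r_0$, and $\sup_t|x(t)|\le R_0|x_0|$. The exponential moment of $\Lambda_{n_0}$ now gives (ii).

*Part 2: Time spent at one level.* Between two successes at level $n\le b^+$, some run must fail at a level $i<n$ and end at level $n$ or higher. There are at most $U_n$ such failures. Hence level $n$ has at most $1+U_n$ successes, each lasting at most $W_n+j_*$. Including failures, the runs started at level $n$ take total time at most
$$\Theta_n=(2+U_n)(W_n+j_*).$$
This sequence is stationary and ergodic. Its mean $\vartheta\ge1$ is finite because $U_n$ and $W_n$ are independent.

*Part 3: Exponential decay.* By the ergodic theorem and Lemma 2, there is an almost surely finite $Z\ge0$, a function of $(W_{n_0+i})_{i\in\mathbb Z}$, with the following property. For every integer $d\ge Z$, the interval $[n_0-2d,n_0-d]$ contains a barrier, and
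$$\sum_{n=n_0-2d}^{b^+}\Theta_n\le Z+3\vartheta d.$$
Given $t\ge0$, let $d=\lfloor(t-Z)/(3\vartheta)\rfloor$. If $d\ge Z$, then by time $t$ a run has started at or below that barrier, or the controller has stopped at the origin. So (6) holds at time $t$ with $b\le n_0-d$. If $d<Z$, we use (6) with $b=b^+$. In both cases,
$$\max\{|x(t)|,|u(t)|\}\le2^{b^++cj_*+Z-d}\le4^ZR_0\,2^{-t/(3\vartheta)}|x_0|.$$
This proves (i) with $R=4^ZR_0$ and $\lambda_*=(\ln2)/(3\vartheta)$. ∎

Randomness was needed because the good program may change with the scale. When $k\le1$, one program works at all scales. It combines the driftless input of [1] with probing in the manner of [5].

**Theorem 2 (At Most One Unactuated Direction).** In either setting, Controller B satisfies (2) for every plant (3) that has $k\le1$ and obeys Assumptions 1 and 2.

*Proof.* Suppose that one program, of size $j$, is good at every scale $r\le r_0/(2K)$. Let $W$ be the total size of its predecessors in the list, and let $n_0$ be the level of $x_0$. Assume $2^{n_0+cW}\le r_0/(2K)$. Then at most $W$ runs fail, and by (4) they raise the level by at most $cW$ in total. Every other run lowers the level, and no run has size greater than $W+j$. With (4), this gives (2) for a suitable constant $\varrho$.

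It remains to construct such a program. Rescale to $r=1$, and use orthogonal coordinates $x=(z,v)$ with $v\in\operatorname{range}g_0$:
$$\dot z=f_1(z,v),\qquad\dot v=f_2(z,v)+g_0u.$$
We first treat $k=1$.

*Part 1: A useful value of $v$ exists.* Take $T$ from the proof of Lemma 1, and put $\gamma=e^{-LT}/(2T)$. We claim that

$$\min_{|v|\le K|z|}\operatorname{sgn}(z)f_1(z,v)\le-\gamma|z|\qquad\text{for }0<|z|\le1. \tag{7}$$

Suppose this fails at $z_0>0$; the negative case is symmetric. Follow the trajectory from $(z_0,0)$ given by Assumption 2. It has $|v|\le Kz_0$, so $\eta=z_0-z$ satisfies $\dot\eta\le\gamma z_0+L|\eta|$. Thus $\eta(T)\le\gamma z_0Te^{LT}=z_0/2$, which contradicts $|z(T)|\le z_0/8$.

*Part 2: Finding it.* Fix a finite $\gamma/(16L)$-net $\mathcal N$ in the ball $|v|\le2K$. Let $q$ be a large integer, $\tau=q^{-2}$ and $j=q^4$. To *move to $\bar v$* means to apply the rounded input $g_0^\dagger(\bar v-\hat v)/\tau$ for time $\tau$, where $\hat v$ is the latest sample and $g_0^\dagger$ is the pseudoinverse. A *cycle* has two stages.

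1. For each $\bar v\in\mathcal N$, move to $\bar v$, apply zero input for time $\tau$, and record the difference quotient of the sampled $z$ over this last interval.
2. Multiply the quotients by the sign of the cycle's first sample of $z$. Move to a point $\bar v$ that minimizes the product, and apply zero input for time $1/q$.

Suppose a cycle starts with $z=z_0$, $|z_0|\le1$ and $|v|\le2K+1$. The following estimates have constants independent of $q$ and of the scale. The cycle lasts $1/q+O(q^{-2})$, and the drift is $O(1)$ throughout. Its inputs are $O(q^2)$, so they fit in $\Gamma_j$. Each move ends within $O(q^{-2})$ of $\bar v$, and each recorded quotient equals $f_1(z_0,\bar v)+O(q^{-2})$.

The cycle therefore ends with $|v|\le2K+O(1/q)$, and $z$ varies by $O(1/q)$ during it. If $|z_0|\ge1/4$, then by (7) the cycle reduces $|z|$ by at least
$$\frac{3\gamma}{16q}-O(q^{-2})\ge\frac{\gamma}{8q}.$$
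The starting conditions thus persist under repeated cycles. After a time bounded independently of $q$, we have $|z|\le1/4+O(1/q)$.

The program repeats cycles until time $j-\tau$, and then moves to $\bar v=0$. For large $q$ it ends with $|x|\le1/2$, and it does not depend on the scale. For $k=0$, the program simply repeats the move to $0$. ∎

We now turn to output feedback in the global setting.

**Assumption 3.** The maps $F$ and $H$ are globally Lipschitz and vanish at the origin. There are globally Lipschitz maps $G$ and $\kappa$, vanishing at the origin, such that the feedback
$$\dot\xi=G(\xi,y),\qquad u=\kappa(\xi,y),\qquad y=H(x),$$
makes $(x,\xi)=0$ globally exponentially stable.

The dimensions of $x$ and $\xi$ are finite but unknown, and $\xi$ may be absent.

**Lemma 3.** Under Assumption 3, there are a function $V$ with $|x|\le V(x)\le C|x|$, constants $\mu,M>0$, and a size $j_*$ with the following properties.

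(i) Along every trajectory of the plant,
$$V(x(t))\le\max\Big\{e^{-\mu t}V(x(0)),\ M\sup_{[0,t)}\max\{|y|,|u|\}\Big\}.$$

(ii) For every $r>0$, some program of size $j_*$ never fails in an epoch at scale $r$ that starts with $V(x)\le Mr$.

*Proof.* Write $X=(x,\xi)$, and let $\phi_t$ be the stable closed-loop flow, with $|\phi_tX|\le Ke^{-\lambda t}|X|$. Put
$$\mathcal V(X)=\sup_{t\ge0}e^{\lambda t/2}|\phi_tX|.$$
The supremum is attained in a fixed bounded interval, so $\mathcal V$ is globally Lipschitz. Also $|X|\le\mathcal V(X)\le K|X|$ and $\mathcal V(\phi_tX)\le e^{-\lambda t/2}\mathcal V(X)$. If a disturbance $w$ is added to the closed-loop equation, then $\dot{\mathcal V}\le-\lambda\mathcal V/2+C|w|$ almost everywhere. With $\mu=\lambda/4$, this gives

$$\mathcal V(X(t))\le\max\Big\{e^{-\mu t}\mathcal V(X(0)),\ C\sup_{[0,t)}|w|\Big\}. \tag{8}$$

For any input, $(x(t),0)$ solves the closed-loop equation with disturbance
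$$w=\big(F(x,u)-F(x,\kappa(0,y)),\,-G(0,y)\big).$$
Since $|w|\le C\max\{|y|,|u|\}$, property (i) holds with $V(x)=\mathcal V(x,0)$.

For (ii), rescale to $r=1$, which preserves all constants. Consider the program that simulates $\xi$ from zero, using the held, rounded samples in place of $y$. At each step, it applies the rounded value of $\kappa$ computed at the start of that step.

While $\mathcal V(X)\le M+1$ and $j$ is large, all signals and velocities are bounded independently of $j$. Sampling and rounding then amount to a disturbance with $|w|\le C/j$. By (8) and continuity, a run that starts with $V(x)\le M$ satisfies
$$\mathcal V(X(t))\le\max\{e^{-\mu t}V(x(0)),\,C/j\},\qquad0\le t\le j.$$
For large $j$, such a run has $|y|\le C<j$ and ends with $V(x)\le C/j\le M$. Applying the same estimate to every later run gives $\max\{|y|,|u|\}\le C/j<1/2$ there. ∎

**Theorem 3 (Output Feedback).** Controller C depends only on the numbers of inputs and outputs. In the global setting, for every plant satisfying Assumption 3 and every $x_0$, almost surely the solution exists for all time, $x(t)\to0$ and $u(t)\to0$.

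*Proof.* Mark the programs of Lemma 3(ii), and use Lemma 2 with $c=1$.

*Part 1: The level eventually bounds the state.* Let $\delta_i=\max\{1,V(x)/(M2^n)\}$ at the start of epoch $i$. Until an epoch ends, $|y|,|u|\le jr$. After a failure, Lemma 3(i) and $j\le2^j$ therefore give $\delta_{i+1}\le\max\{1,\delta_i/2\}$.

After a success, apply Lemma 3(i) to the first run and then to the remaining $i$ runs. This gives
$$\delta_{i+1}\le\max\{1,\,2je^{-\mu ij}\delta_i\}.$$
For large $i$, we have $2je^{-\mu ij}\le1/2$ for all $j$. Hence $\delta_i=1$ from some epoch on, and no marked entry is discarded thereafter.

*Part 2: The level tends to $-\infty$.* Call the finitely many levels used before that epoch exceptional. Almost surely, every list contains its marked program infinitely often, so each exceptional level has finitely many failures. At any other level $n$, the failed programs have total size at most $W_n$.

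By Lemma 2, there is a barrier above $0$ and above every level reached by a failure at an exceptional level. The level never exceeds this barrier. Since $U_n<\infty$, the count in Part 2 of the proof of Theorem 1 shows that each level is used only finitely often. Thus $n\to-\infty$.

In particular, infinitely many epochs succeed. Each lasts at least one time unit, so the solution exists for all time. During a late epoch at level $n$, we have $V(x)\le Mj2^n$ and $|u|\le j2^n$, where $j\le W_n+j_*=o(|n|)$ almost surely. Both bounds tend to zero. ∎

**Remark 1 (Targets That Are Not Equilibria).** The target in [1] may have nonzero drift. Theorem 3 covers the following such plants in the global setting. In (3), let $f$ be globally Lipschitz with $f(0)\in\operatorname{range}g_0$, and put $f_0=f-f(0)$. Suppose that a globally Lipschitz $\kappa$, with $\kappa(0)=0$, makes $f_0+g_0\kappa$ globally exponentially stable. Such a $\kappa$ always exists when $k=0$.

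Add an integrator by setting $u=u_1+\nu$ and $\dot\nu=u_2$. The extended plant has state $(x,e)$, where $e=f(0)+g_0\nu\in\operatorname{range}g_0$, and output $x$. With $\Pi=g_0g_0^\dagger$, $\xi\in\operatorname{range}g_0$ and $\hat e=\xi+\Pi x$, take
$$u_1=\kappa(x),\qquad u_2=-g_0^\dagger\hat e,\qquad\dot\xi=-\Pi f_0(x)-g_0\kappa(x)-2\hat e.$$
Then $\dot e=-\hat e$, $\dot{\hat e}=e-2\hat e$ and $\dot x=f_0+g_0\kappa+e$. This cascade is globally exponentially stable, so the extended plant satisfies Assumption 3.

## 5 Examples

We now give three families of plants that mark the limits of Section 4. The controller may measure the whole state exactly and continuously.

Each example has a planar component $z=e^s(\cos\theta,\sin\theta)$, with angles represented in $[-\pi,\pi]$. We specify $\dot s$ and $\dot\theta$, and set $\dot z=0$ at $z=0$. In every case, $\dot s$ and $\dot\theta$ are bounded and have gradients of size $O(1/|z|)$, so $\dot z$ is globally Lipschitz.

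Each proof first runs the controller on a *reference plant* whose state escapes. It then alters that plant away from the closure of the resulting path. By causality and uniqueness, the closed-loop solution does not change. If the reference solution ceases to exist, so does the altered one. In that case we continue the relevant Lipschitz path as a constant.

### 5.1 Example 1: A hidden corridor

**Theorem 4 (Two Unactuated Directions).** Fix $g_0\ne0$ with $k\ge2$.

(i) For every controller, randomized or not, and every $\beta>0$, there is a plant (3) satisfying Assumptions 1 and 2 with $r_0=\infty$ for which the following holds. There are nonzero initial states $x_l\to0$ whose solutions satisfy
$$\mathbb P\big(|x(l)|\ge e^l|x_l|\big)\ge\tfrac12e^{-\beta l},\qquad l=1,2,\dots$$

(ii) For every deterministic controller, there are a plant (3) with $f\in C^\infty$, satisfying the same assumptions, and an initial state $x_0\ne0$ with $|x(t)|\ge e^t|x_0|$ for all $t\ge0$.

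The constants $L,K,\lambda$ do not depend on the controller.

*Proof.* Use orthogonal coordinates $x=(z,\zeta,v)$, with $\zeta\in\mathbb R^{k-2}$ and $v\in\operatorname{range}g_0$. Set $\dot\zeta=-\zeta$ and $\dot v=g_0u$, and let $v_1$ be the coordinate of $v$ along a unit vector $e_1\in\operatorname{range}g_0$. Fix smooth $2\pi$-periodic functions $A$ and $B$ such that

- $0\le A\le2$, with $A=2$ for $|\varphi|\le2$ and $A=0$ for $3\le|\varphi|\le\pi$;
- $B$ is odd, vanishes on $[0,1]$, is nondecreasing on $[0,2]$, and equals $3$ on $[2,3]$.

For $\delta\in(0,1]$ and a $1$-Lipschitz function $h$, define

$$\varphi=\theta-h(s),\qquad\dot s=-1+A(\varphi),\qquad\dot\theta=\delta\tanh(v_1/|z|)+B(\varphi). \tag{9}$$

*Part 1: Every such plant is exponentially controllable.* Since $|\dot s|\le1$, we have $\frac d{dt}|\varphi|\ge1$ whenever $2\le|\varphi|\le3$. Once $|\varphi|\ge2$, the state therefore enters the region $|\varphi|\ge3$ within unit time and stays there, whatever the input. In that region, $\dot s=-1$.

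Let $T=1+4/\delta$, and consider two inputs. They move $v$ linearly to $\pm e^T|x_0|e_1$ in unit time, hold it there until time $T$, and return it to zero in unit time. If $z(0)=0$, either input suffices.

Otherwise, suppose both trajectories keep $|\varphi|<2$ on $[0,T]$. They then have the same $s$. Because $B$ is nondecreasing on $[-2,2]$, the difference $\varphi_+-\varphi_-$ is nonnegative and grows at rate at least $2\delta\tanh1>\delta$ on $[1,T]$. It exceeds $4$ at time $T$, a contradiction.

One of the two inputs thus gives $\dot s=-1$ after time $T+1$. Assumption 2 holds with $\lambda=1$ and $K=K(\delta,g_0)$.

*Part 2: Proof of (i).* The reference plant has $A\equiv2$ and $B\equiv0$. It agrees with (9) where $|\varphi|<1$. Start it at the state $x_l$ with $s=s_l=-l(l+1)$, $\theta=0$ and $\zeta=v=0$. Then $s=s_l+t$, and $\theta(t)$ is $\delta$-Lipschitz.

Consider the zigzag functions on $[0,l]$ that start at zero, have slopes $\pm\delta$, and change slope only at multiples of $1/(4\delta)$. Every $\delta$-Lipschitz path starting at zero stays within $1/2$ of one of them. Indeed, the slopes can be chosen successively to keep the error at most $1/4$ at each node.

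There are at most $2^{\lceil4\delta l\rceil}$ zigzags. With $\delta=\min\{1,\beta/4\}$, some zigzag $h_l$ is therefore within $1/2$ of $\theta$ with probability at least $\frac12e^{-\beta l}$.

Set $h(s_l+t)=h_l(t)$ for $0\le t\le l$. The gaps between these intervals are long enough to extend $h$ to a $1$-Lipschitz function on $\mathbb R$. On the event just described, (9) follows the reference trajectory up to time $l$. This proves (i).

*Part 3: Proof of (ii).* Take $\delta=1$, and start the reference plant with $s=1$, $\theta=0$ and $\zeta=v=0$. Its path is now deterministic. Choose a smooth $1$-Lipschitz $h$ with $|h(1+t)-\theta(t)|\le1/2$ for all $t\ge0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero for $s\le-1$, and one for $s\ge0$. In (9), multiply $A$ by $\chi(s)$ and $\dot\theta$ by $\chi(s+1)$. Then $\dot z=-z$ near $z=0$, so the drift is smooth.

Part 1 still applies. For $s\le-1$, we have $\dot s=-1$ forever. For $s\ge-1$, the angular equation is unchanged, and $\dot s$ depends only on $s$ where $|\varphi|<2$. The reference trajectory is also unchanged, and it satisfies $|z(t)|=e^t|x_0|$. ∎

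Part (i) shows that the power-law tail in Theorem 1(ii) is unavoidable, and that no single exponent serves all plants. For a deterministic controller, an event of positive probability is certain, so (i) contradicts (2). Together with Theorem 2, this gives the following threshold.

**Corollary 1 (When the Drift Can Be Ignored Deterministically).** Fix $g_0\ne0$ and either setting. Some deterministic controller satisfies (2) for all plants (3) obeying Assumptions 1 and 2 if and only if $\operatorname{rank}g_0\ge N-1$.

### 5.2 Example 2: Plants with a Lipschitz stabilizer

Example 1 concerns Assumption 2. We next show that Theorem 3 also needs randomness.

**Theorem 5 (No Deterministic Counterpart of Theorem 3).** Let $N=3$, $m=1$ and $y=x$. For every deterministic controller, there are a plant (1) satisfying Assumption 3 with a static feedback, and a state $x_0\ne0$, such that $|x(t)|\ge e^t|x_0|$ for all $t\ge0$.

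*Proof.* Write $x=(z,p)$ and $P=p/|z|$. Let $\operatorname{sat}$ clip to $[-1,1]$, and put $\alpha(\theta)=\min\{1,(|\theta|-1)_+\}$. Consider
$$\dot s=1-5\alpha(\theta),\qquad\dot\theta=\min\{1,|\theta|\}+(1-\alpha(\theta))\psi(s,P),$$
$$\dot p=-9p+10|z|\operatorname{sat}(u/|z|).$$
The reference plant has $\psi=0$ and starts with $s=\theta=p=0$. Then $\theta\equiv0$, $s=t$, $|P|\le1$ and $|\dot P|\le20$. Extend $P$ by zero to negative times.

For each $n\in\mathbb Z$, choose $\omega_n\in\{-1,1\}$ with $|P(n)-\omega_n|\ge1$. The reference path then misses all the rectangles
$$|s-n|\le1/50,\qquad|P-\omega_n|\le1/2.$$
Let $\psi\ge0$ be bounded and Lipschitz, supported in these rectangles, and equal to $200$ on the concentric rectangles of half the size. The controller produces the same diverging trajectory on this plant.

It remains to find a stabilizer. Take $u=|z|\omega(s)$, where $\omega:\mathbb R\to[-1,1]$ is Lipschitz and equals $\omega_n$ on $[n-1/2,n+1/4]$. This feedback is globally Lipschitz. While $|p|\ge2|z|$, we have $\frac d{dt}|p|\le-4|p|$. The region $|P|\le2$ is invariant, because
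$$\dot P=-(9+\dot s)P+10\omega(s),\qquad9+\dot s\ge5.$$
It suffices to show exponential decay of $|z|$ in this region.

Suppose $\theta$ stays in $[-1,1]$ for two time units. Then $\dot s=1$, and $s$ sweeps some interval $[n-1/2,n+1/4]$. For $|s-n|\le1/100$, we get $|P-\omega_n|\le3e^{-4.9}<1/4$. So $\theta$ increases by at least $4$, a contradiction.

Elsewhere $\dot\theta\ge1$, with equality for $|\theta|\ge2$. Each revolution therefore takes time at most $2\pi$, and changes $s$ by at most $2\pi-5(2\pi-4)<-5$. ∎

### 5.3 Example 3: Almost exponential controllability

Our last example shows that Assumption 2 cannot be replaced by asymptotic controllability, even if the goal is only stability in probability.

**Theorem 6 (A Logarithmic Loss Defeats Every Controller).** Fix $g_0\ne0$ with $k\ge3$. For every controller, randomized or not, there is a globally Lipschitz plant (3), with $f(0)=0$, that has both of the following properties.

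(i) From every sufficiently small $x_0\ne0$, some input gives
$$\max\{|x(t)|,|u(t)|\}\le C\ln^{10}(1/|x_0|)\,e^{-t/2}|x_0|\quad\text{for all }t\ge0.$$

(ii) There are initial states tending to zero from each of which the closed-loop solution reaches $|x|\ge e^{-50}$ with probability at least $1/2$.

*Proof.* Write $x=(z,p,\zeta,v)$, with $\zeta\in\mathbb R^{k-3}$ and $P=p/|z|$. The equations for $\zeta$ and $v$, and the function $A$, are those of Example 1. Let $B_1$ be Lipschitz and $2\pi$-periodic, with $B_1(\theta)=\theta$ on $[-3,3]$. For numbers $\omega_n\in[0,1]$, set
$$\dot s=-1+A(\theta),\qquad\dot\theta=B_1(\theta)+\psi(s,P),\qquad\dot p=-p+4|z|\tanh(v_1/|z|),$$
$$\psi(s,P)=\sum_{n\ge2}\big(n^{-2}-|s+n|-|P-\omega_n|\big)_+.$$
While $|\theta|<2$, these equations give

$$\dot s=1,\qquad\dot\theta=\theta+\psi(s,P),\qquad\dot P=-2P+4\tanh(v_1/|z|). \tag{10}$$

*Part 1: Proof of (i), for all $\omega_n$.* If $z=0$, or as soon as $|\theta|\ge2$, return $v$ to zero in unit time. Since $0\le\psi\le1/4$, the state afterwards decays like $e^{-t}$, as in Example 1. Until that moment, proceed as follows.

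In unit time, move $v$ to $Y_0|z|e_1$, where $2\tanh Y_0=-1$, and maintain this relation. Then $P+1$ decays like $e^{-2t}$, and $p+|z|$ decays like $e^{-t}$. Let $t_1\ge1$ be the first time at which $|P+1|\le1/2$. For $1\le t<t_1$, we have $|z|\le2\big|p+|z|\big|$. Hence $|x|,|u|\le Ce^{-t}|x_0|$ up to time $t_1$.

Put $\ell=-s(t_1)$ and $n=\lfloor\ell-\ln\ell-3\rfloor$. For small $x_0$, we have $n\ge2$. Compare two continuations.

- The first keeps $v_1/|z|=Y_0$. Then $P\le-1/2$, so $\psi=0$.
- The second changes this ratio linearly, in unit time, to $Y_1$ with $2\tanh Y_1=\omega_n$, and then keeps it. While $|s+n|\le1/4$, equation (10) gives $|P-\omega_n|\le3e^{-3.5}\ell^{-2}\le n^{-2}/2$. This trajectory accumulates $\int\psi\,dt\ge\ell^{-4}/4$ by time $t_1+\ln\ell+5$.

As long as (10) holds for both, the difference of their angles is at least $\ell^{-4}/4$ at that time, and then grows at least like $e^t$. One continuation therefore reaches $|\theta|\ge2$ by time $t_1+5\ln\ell+8$.

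Along that continuation, apart from the decaying component $\zeta$,
$$|x(t)|,\ |u(t)|\le C\ell^{10}e^{-\ell}e^{-(t-t_1)},\qquad t\ge t_1.$$
The function $\rho\ln^{10}(1/\rho)$ increases for small $\rho$, and $e^{-\ell}\le Ce^{-t_1}|x_0|$. Therefore
$$\ell^{10}e^{-\ell}\le C\ln^{10}(1/|x_0|)\,e^{-t_1/2}|x_0|,$$
which proves (i).

*Part 2: Proof of (ii).* The reference plant has $\psi=0$. For an integer $l>50$, start it with $s=-l$ and with $\theta,p,\zeta,v$ equal to zero. Then $\theta\equiv0$, $\dot s=1$, $|P|\le2$ and $|\dot P|\le8$.

Choose the $\omega_n$ uniformly from $[0,1]$, independently of each other and of the controller. The reference path can meet the support of the $n$th term of $\psi$ only if $\omega_n$ is within $8n^{-2}$ of the value of $P$ at $s=-n$. It therefore misses all supports up to $s=-50$ with probability at least
$$1-16\sum_{n\ge50}n^{-2}>2/3.$$
Let $q_l(\omega)$ be the conditional probability of this event given $\omega=(\omega_n)$. By the reverse Fatou lemma, $\mathbb E\limsup_lq_l(\omega)\ge2/3$. So some fixed $\omega$ has $q_l(\omega)\ge1/2$ for infinitely many $l$, and the corresponding plant satisfies (ii). ∎

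## 6 Discussion

For Lipschitz systems and an equilibrium target, exponential controllability is all the prior information that a randomized controller needs. A deterministic controller with a constant nonzero input matrix can relax the rank assumption of [1] by exactly one. The obstruction in Example 1 is informational, and faster sampling or larger inputs do not remove it.

These results establish what is possible, and the controllers are not practical designs. The probability of guessing a good program is extremely small, and so are the constants $\beta$ and $\lambda_*$ that our proof provides. The constrained results are local, as they must be for plants such as $\dot x=x+u$. They also assume that zero input holds the target, a restriction that Remark 1 removes only for a class of plants in the global setting. Several questions remain.- *Quantitative limits.* What are the best overshoot exponent and decay rate in terms of $N$, $L$, $K$ and $\lambda$?
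- *Output feedback.* Theorem 3 gives convergence but no rate. Can convergence be made exponential without prior knowledge of the plant's detectability rate?
- *Weaker stability.* In the constrained setting, Theorem 4 excludes deterministic exponential estimates for $k\ge2$. It does not exclude local asymptotic stability with a nonlinear, plant-dependent overshoot bound.
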